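# Critical Exponents of the Order-to-Chaos Transition in Finite-Channel Convolutional Networks with Periodic Activation and Uniform Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations have placed the order-to-chaos transition of random convolutional networks with finitely many channels in the directed percolation class. We study this transition rigorously on the infinite lattice. Our networks have shared Gaussian filters, a sine-like periodic activation, an independent uniform bias at each neuron, and a fixed, sufficiently large number $c$ of channels; the two inputs differ by white noise. In every spatial dimension $d$, the transition occurs exactly where the Lyapunov exponent vanishes, and the correlation depth exponent is $\nu_\parallel=2$. The depth-averaged order parameter vanishes at least linearly at the transition, so that $\beta\ge1$. For $d\ge3$, the order parameter at depth $L$ and small distance $\tau\ge0$ from the critical point is of exact order $\tau+1/L+1/(c\sqrt L)$. Hence $\beta=1$, and the critical decay exponent is $1/2$. The same formula holds for $d=2$ up to depth $e^{\epsilon\sqrt c}$. The main tool is a comparison principle between the nonlinear network and its linearization, valid although the dynamics is not monotone.

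## I. Introduction

A deep random network either forgets the difference between two inputs or keeps it alive indefinitely. The boundary between these ordered and chaotic phases, the edge of chaos, is a standard guide for initialization [1,2]. At infinite width it is described by a mean-field recursion, which also covers convolutional networks with infinitely many channels [3]. Finite-width corrections to its position have been computed for fully connected networks [4].

Tamai, Okubo, Truong, Natori and Todo [5] proposed to view the edge of chaos as an absorbing phase transition, and asked for its universality class. The question is sharpest for a convolutional network with finitely many channels on a large image, which is an extended system with local interactions. From simulations with tanh activation they inferred the exponents of directed percolation (DP): $(\beta,\nu_\parallel)\approx(0.276,1.734)$ for $d=1$ and $(0.58,1.29)$ for $d=2$.

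Statistical mechanics offers competing scenarios. Synchronization of extended systems is found to be DP-like when finite perturbations outlive infinitesimal ones, and of multiplicative-noise type otherwise [6–8]. In addition, a shared filter perturbs the whole image at once, and so acts as temporal disorder. Kinzel's criterion [9] then suggests $\nu_\parallel\ge2$, but does not determine the exponent. Vojta and Hoyos [10] obtain $\nu_\parallel=2$ in mean-field theory and predict $\nu_\parallel=\infty$ for the contact process in finite dimensions. These conclusions rest on simulations and nonrigorous arguments.

We decide between the scenarios for networks with a sine-like activation, uniform biases and sufficiently many channels (Sect. II). This family includes the sine network of Ref. [5] in the limit of large bias variance. The number of channels stays fixed while the depth diverges.

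After treating the linearized network (Sect. III), we prove that the nonlinearity can only reduce a perturbation, as measured by logarithmic and fractional moments, and we find the size of the reduction (Sect. IV A). This gives the critical point, $\nu_\parallel=2$ and $\beta\ge1$ in every dimension (Sect. IV B). For $d\ge3$, and for $d=2$ over a stretched-exponential range of depths, we then determine the order parameter up to constant factors at and above the critical point (Sect. IV C). Section V states what remains open, including the tanh case.

## II. Preliminaries

A neuron is a pair $i=(\alpha,x)$ of a channel $\alpha\in\{1,\dots,c\}$ and a site $x\in\mathbb Z^d$. Let $k\ge3$ be odd, let $\Lambda$ be the centered cube of side $k$, and put $K=k^d$. The preactivations obey

$$
z^{(l)}_\alpha(x)=\frac{\sigma_w}{\sqrt{cK}}\sum_{m=1}^c\sum_{j\in\Lambda}w^{(l)}_{\alpha mj}\,h\big(z^{(l-1)}_m(x+j)\big)+b^{(l)}_\alpha(x). \tag{1}
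$$

We abbreviate this as $z^{(l)}=W^{(l)}h(z^{(l-1)})+b^{(l)}$, and $z^{(0)}$ is the input plus $b^{(0)}$. The weights are standard Gaussian, the biases are uniform on $[0,2\pi)$, and all are independent.

**Standing assumptions.** The activation $h$ is real-analytic, has smallest period $2\pi$, and satisfies $h(z+\pi)=-h(z)$. We normalize $\overline{h'^2}=1$, where the bar denotes the average over a period. We take $1/2\le\sigma_w\le2$. The two inputs differ by a field $\Delta^{(0)}$ of independent standard Gaussians, independent of the network.

Examples are $\sqrt2\sin z$ and a multiple of $\tanh(\sin z)$. Periodic activations and random phases are familiar from Refs. [11,12].

Constants $C$, $\epsilon$, and those implied by $\asymp$ and $\lesssim$, are positive and depend only on $h,d,k$. Constants $C_c$ may also depend on $c$. The letter $g$ denotes an independent standard Gaussian.

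Let $\Delta^{(l)}$ be the difference between the two preactivations, and let $\theta^{(l)}$ be their midpoint modulo $2\pi$. Because the biases are uniform, the $\theta_i^{(l)}$ are independent and uniform, and are independent of the weights and inputs. Define, neuron by neuron,

$$
\zeta=h(\theta+\Delta/2)-h(\theta-\Delta/2),\qquad \tilde\zeta=h'(\theta)\Delta .
$$

Then $\Delta^{(l+1)}=W^{(l+1)}\zeta^{(l)}$, and $\Delta=0$ is absorbing. With $o=(1,0)$, the order parameter, its depth average and the correlation depth are

$$
\rho^{(l)}=\frac{\mathbb E(\zeta_o^{(l)})^2}{2\overline{h^2}},\qquad
\bar\rho^{(L)}=\frac1L\sum_{l=0}^{L-1}\rho^{(l)},\qquad
\xi_\parallel^{-1}=-\limsup_{L\to\infty}\frac{\log\rho^{(L)}}L . \tag{2}
$$

Thus $\rho^{(l)}$ is one minus the correlation coefficient of the two activations.

Given $\Delta=\delta$, both $\zeta$ and $\tilde\zeta$ are symmetric random variables. Put $\psi(\delta)=\mathbb E_\theta\zeta^2=4\sum_n|\hat h_n|^2\sin^2(n\delta/2)$. This formula, periodicity and Taylor's theorem give

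$$
\begin{gathered}
|\zeta|\lesssim|\sin(\delta/2)|,\qquad \psi(\delta)\asymp\sin^2(\delta/2),\\
|\zeta-\tilde\zeta|\lesssim|\delta|^3,\qquad \delta^2-\psi(\delta)\asymp\delta^2\min(1,\delta^2).
\end{gathered} \tag{3}
$$

Given $\zeta^{(l-1)}$, the $c$ channels of $\Delta^{(l)}$ are independent copies of a centered Gaussian field with variance

$$
v^{(l)}(x)=\frac{\sigma_w^2}{cK}\sum_{m,j}\zeta_m^{(l-1)}(x+j)^2\le v_{\max}:=\max(1,16\|h\|_\infty^2).
$$

We set $v^{(0)}=1$. All these variances are almost surely positive. By Eq. (3),

$$
\rho^{(l)}\asymp\mathbb E\,v^{(l)}(0)=\mathbb E(\Delta_o^{(l)})^2 . \tag{4}
$$

Only neurons in the backward cone of $o$ affect $\rho^{(L)}$, so it takes the same value on any periodic image of side at least $kL$. Moreover, a Gaussian bias of standard deviation $\sigma_b\ge1$, taken modulo $2\pi$, is within $Ce^{-\sigma_b^2/2}$ of uniform in total variation. Using such biases therefore changes $\rho^{(L)}$ by at most $CcL^{d+1}e^{-\sigma_b^2/2}$.

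## III. Linear stability of the ordered state

Fix a final depth $L$ and let $D^{(l)}=\operatorname{diag}h'(\theta^{(l)})$. The linear response of neuron $o$ to layer $l$ is the row vector

$$
u^{(l)}=u^{(l+1)}W^{(l+1)}D^{(l)},\qquad u^{(L)}=\mathbf 1_{\{o\}} .
$$

Let $X_t$ have the law of $g^2\|u^{(L-t)}\|^2$, and put $f_t=\mathbb E\log X_t$. Equivalently, $X_t$ is the squared response of one neuron to white noise after $t$ linearized layers.

**Lemma 1.** *For $c\ge c_0(h)$, the limit $\tau=\lim f_t/t$ exists and has the form*

$$
\tau=2\log(\sigma_w/\sigma_{w;c}),\qquad 1\le\sigma_{w;c}\le1.1 .
$$

*There is $p_0(h)\in(0,1]$ such that, for $t\ge1$ and $|p|\le p_0$,*

$$
\mathbb E\,e^{p(\log X_t-f_t)}\le e^{Cp^2t}, \tag{5}
$$

$$
\tau t-C_c\sqrt{t\log 2t}\le f_t\le\tau t+C. \tag{6}
$$

*If a field $\Delta$ is independent of $u=u^{(L-t)}$ and has identically distributed, square-integrable entries, then*

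$$
\mathbb E\log(u\Delta)^2\ge f_t+\mathbb E\log\Delta_o^2-C. \tag{7}
$$

The proof, in Appendix B, uses martingale and superadditivity arguments familiar from directed polymers [13]. The number $\tau$ is twice the Lyapunov exponent, and we use it as the distance from criticality. Lemma 1 alone does not locate the transition, since a finite perturbation might survive when infinitesimal ones decay.

## IV. Scaling laws near the transition

### A. Comparison with the linearized network

The inequality $\psi(\delta)\le\delta^2$ compares second moments. To reach the Lyapunov exponent we need logarithmic moments. These are harder, because shrinking one term of a signed sum can remove a cancellation. The next lemma shows that this effect is smaller than the damping by a factor of order $1/c$, whatever the spatial profile.

Let $U_x$ be finitely many vectors in a Euclidean space, not all zero. Let $\Delta_1,\dots,\Delta_c$ be independent copies of a centered Gaussian field with variances $v(x)\in(0,v_{\max}]$ and arbitrary correlations. Form $\zeta_m$ and $\tilde\zeta_m$ with independent uniform phases, and put

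$$
A_m=\Big\|\sum_xU_x\zeta_m(x)\Big\|^2,\qquad V=\frac1c\sum_mA_m,\qquad a_r=\sum_x\|U_x\|^2v(x)^r .
$$

Define $\tilde A_m$ and $\tilde V$ in the same way from $\tilde\zeta$.

**Lemma 2.** *Let $\phi'(t)=(\varepsilon+t)^{p-1}$, with $\varepsilon\ge0$ and $0\le p\le1$. For $c\ge c_0(h)$,*

$$
\mathbb E\phi(\tilde V)-\mathbb E\phi(V)\asymp a_2\,\phi'(a_1),
$$

*with constants depending only on $h$.*

*Proof.* We use Lindeberg's replacement method [14], first over channels and then over sites.

Replace $A_m$ by $\tilde A_m$ for one $m$ at a time. Let $S$ be the sum of the other $c-1$ terms, divided by $c$. It is independent of channel $m$, and $\mathbb ES\le a_1$. Appendix A shows that

$$
\mathbb E(a_1/S)^2\le C. \tag{8}
$$

The function $\phi'$ is convex and nonincreasing, and $\phi'(S)\le\phi'(a_1)(1+a_1/S)$. Hence

$$
\mathbb E\phi'(S)\asymp\phi'(a_1),\qquad \mathbb E[\phi'(S)\,a_1/S]\lesssim\phi'(a_1). \tag{9}
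$$

Condition on $S$, drop the index $m$, and write

$$
\phi(S+A/c)=\phi(S)+\phi'(S)A/c+\chi(A).
$$

Then $\chi'(0)=0$, and $|\chi''|\le\kappa:=\phi'(S)/(c^2S)$ on $[0,\infty)$. Given $\Delta$, the $\zeta(x)$ are independent and centered, and so are the $\tilde\zeta(x)$. Thus Eq. (3) gives

$$
\mathbb E\tilde A-\mathbb EA=\sum_x\|U_x\|^2\,\mathbb E\big[\Delta(x)^2-\psi(\Delta(x))\big]\asymp a_2 .
$$

To estimate $\mathbb E\chi(\tilde A)-\mathbb E\chi(A)$, replace $\zeta(x)$ by $\tilde\zeta(x)$ one site at a time. Let $Y$ be the vector sum over the other sites, and put $F(t)=\chi(\|Y+tU_x\|^2)$. Then

$$
|F''(t)|\le6\kappa\|U_x\|^2\|Y+tU_x\|^2 .
$$

Given $\Delta$ and $Y$, the variables $\zeta(x)$ and $\tilde\zeta(x)$ are centered, are bounded by $C|\Delta(x)|$, and differ by at most $C|\Delta(x)|^3$. We may therefore subtract $tF'(0)$ from $F$. The conditional mean of $F$ then changes by at most

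$$
C\kappa\|U_x\|^2\Delta(x)^4\big(\|Y\|^2+\|U_x\|^2\Delta(x)^2\big).
$$

Given $\Delta$, the last bracket has mean at most $\sum_{x'}\|U_{x'}\|^2\Delta(x')^2$. Also $\mathbb E\Delta(x)^4\Delta(x')^2\le15v(x)^2v(x')$. Summing over $x$ gives

$$
|\mathbb E\chi(\tilde A)-\mathbb E\chi(A)|\le C\kappa a_1a_2 .
$$

By Eq. (9), each channel contributes a positive term of order $a_2\phi'(a_1)/c$ and an error $O(a_2\phi'(a_1)/c^2)$. Take $c$ large and sum over the channels. ∎

We now replace the layers one at a time. Let $H_l=u^{(l)}\Delta^{(l)}$, the output obtained by following the true dynamics up to layer $l$ and the linearized dynamics afterwards. Then $H_L=\Delta_o^{(L)}$, and $H_0^2$ has the law of $X_L$. Moreover,

$$
H_l=u^{(l+1)}W^{(l+1)}\tilde\zeta^{(l)},\qquad H_{l+1}=u^{(l+1)}W^{(l+1)}\zeta^{(l)} .
$$

Integrating over $W^{(l+1)}$ shows that their squares have the laws of $g^2\tilde V$ and $g^2V$, where

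$$
U_x=\sigma_wK^{-1/2}\big(u^{(l+1)}_\alpha(x-j)\big)_{\alpha,j}.
$$

Apply Lemma 2 to the vectors $gU_x$, conditionally on $g$, $u^{(l+1)}$ and $\zeta^{(l-1)}$. Summing over $l$ yields

$$
\mathbb E\phi(H_s^2)-\mathbb E\phi(H_L^2)\asymp\sum_{l=s}^{L-1}\mathbb E\Big[G_l\langle v^2\rangle_l\;\phi'\big(G_l\langle v\rangle_l\big)\Big]. \tag{10}
$$

Here $G_l=\sigma_w^2g^2\|u^{(l+1)}\|^2$ has the law of $\sigma_w^2X_{L-l-1}$. The bracket $\langle\cdot\rangle_l$ averages functions of $v^{(l)}(x)$ with weights proportional to $\|U_x\|^2$. These weights and $G_l$ are jointly independent of $v^{(l)}$. For $\phi=\log$, each summand is at most $v_{\max}$, so all the logarithmic moments are finite.

### B. Scaling results in every dimension

**Theorem 1.** *Under the standing assumptions, let $d\ge1$, $c\ge c_0(h)$ and $|\tau|\le1/4$.*

*(i) If $\tau<0$, then $\rho^{(L)}\le Ce^{-\tau^2L/C}$ for all $L$, and*

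$$
C^{-1}\tau^2\le\xi_\parallel^{-1}\le Cc^2\tau^2 .
$$

*(ii) If $\tau\ge0$ and $L\ge2$, then*

$$
\bar\rho^{(L)}\le C\tau+C_c\sqrt{\frac{\log L}L}.
$$

*(iii) If $\tau>0$, then*

$$
\liminf_{L\to\infty}\bar\rho^{(L)}\ge\frac{\tau^{1+2d}}{C_c\log^d(1/\tau)} .
$$

The transition is therefore located at $\sigma_{w;c}$, it is continuous in the depth-averaged order parameter, and $\nu_\parallel=2$. If the stationary order parameter behaves as $\tau^\beta$, then $1\le\beta\le1+2d$. If the critical order parameter decays as a power of $L$, the exponent is at least $1/2$. For $d=1,2$, the DP values violate all three conclusions; the DP decay exponents are about $0.16$ and $0.45$.

*Proof of the exponential bound in (i).* The right side of Eq. (10) is nonnegative. Take $\phi(t)=t^p/p$ with $0<p\le p_0$. Equations (3), (5) and (6) give

$$
\rho^{(L)}\lesssim\mathbb E\min(1,H_L^2)\le\mathbb E|H_L|^{2p}\le\mathbb EX_L^p\le Ce^{p\tau L+Cp^2L}.
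$$

Choose $p$ to be a small constant multiple of $|\tau|$. This also gives the lower bound on $\xi_\parallel^{-1}$.

*Proof of (ii).* Take $s=0$ and $\phi(t)=\log(\varepsilon+t)$, where $\varepsilon=\exp(-C_c\sqrt{L\log L})$. Since $\tau\ge0$, Eqs. (5) and (6) allow us to choose $C_c$ so that $\mathbb P(G_l\ge L\varepsilon)\ge1/2$ for every $l<L$. On this event,

$$
\frac{G_l\langle v^2\rangle_l}{\varepsilon+G_l\langle v\rangle_l}\ge\frac{\langle v\rangle_l^2}{L^{-1}+\langle v\rangle_l}\ge\langle v\rangle_l-\frac1L .
$$

By independence and translation invariance, the $l$-th summand in Eq. (10) is at least $\frac12\mathbb Ev^{(l)}(0)-1/L$. The left side of Eq. (10) is at most

$$
\mathbb E\log(1+X_L)+\log(1/\varepsilon)\le\tau L+C_c\sqrt{L\log L}.
$$

Now use Eq. (4).

*Proof of (iii).* Put $q_l=\mathbb E\log(\Delta_o^{(l)})^2$, which is finite and at most $\log v_{\max}$. Apply Eq. (10) with $\phi=\log$ and $L=s+T$.

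The bracket is supported in a fixed cube of at most $(kT)^d$ sites. The ratio $\langle v^2\rangle_l/\langle v\rangle_l$ is at most the sum of $v^{(l)}$ over that cube, so its mean is at most $CT^d\rho^{(l)}$. Together with Eq. (7), this gives

$$
q_{s+T}\ge q_s+f_T-C-CT^d\sum_{l=s}^{s+T-1}\rho^{(l)} .
$$

By Eq. (6), some $T\le C_c\tau^{-2}\log(1/\tau)$ satisfies $f_T-C\ge\tau T/2$. Sum over $s=0,T,2T,\dots$. Since $q_l$ is bounded above, we obtain $\liminf\bar\rho^{(L)}\gtrsim\tau T^{-d}$.

*Proof of the upper bound on $\xi_\parallel^{-1}$.* We change measure, in the spirit of Chayes, Chayes, Fisher and Spencer [15]. The first $L$ layers contain $c^2KL$ weights. Passing from $\tau<0$ to $-\tau$ multiplies their variance by $r=e^{2|\tau|}\le e^{1/2}$. The likelihood ratio has second moment

$$
[r(2-r)]^{-c^2KL/2}\le e^{Cc^2\tau^2L}.
$$

Since $\zeta$ is bounded, the Cauchy–Schwarz inequality gives

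$$
\big(\rho^{(L)}_{-\tau}\big)^2\le Ce^{Cc^2\tau^2L}\rho^{(L)}_\tau .
$$

By (iii), the left side has a positive upper limit. ∎

Only the last step needs weight sharing. If each site has its own independent filter, the derivation of Eq. (10) applies with mutually orthogonal vectors $U_x$ of the same lengths, and Lemma 1 is unchanged. Thus Theorem 1, except for the upper bound on $\xi_\parallel^{-1}$, also holds for such locally connected networks. In particular, removing weight sharing does not restore the DP value of $\beta$ for $d=1,2$.

### C. The order parameter in two or more dimensions

**Theorem 2.** *Under the standing assumptions, let $c\ge c_1(h,d,k)$ and $0\le\tau\le1/4$. Suppose either that $d\ge3$ and $L\ge1$, or that $d=2$ and $1\le L\le e^{\epsilon\sqrt c}$. Then*

$$
\rho^{(L)}\asymp\tau+\frac1L+\frac1{c\sqrt L}, \tag{11}
$$

*with constants independent of $c$, $\tau$ and $L$.*

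For $d\ge3$, this gives $\beta=1$ and the critical decay exponent $1/2=\beta/\nu_\parallel$. No average over depth is needed. The mean-field decay $1/L$ persists up to depth of order $c^2$, and then gives way to $1/(c\sqrt L)$.

The proof reduces the infinite network to one scalar recursion. Define the $c\times c$ matrices and the vectors

$$
M^{(l)}_{\alpha m}=\frac{\sigma_w^2}{cK}\sum_{j\in\Lambda}(w^{(l)}_{\alpha mj})^2,\qquad n^{(l)}=M^{(l)}\cdots M^{(1)}\mathbf 1,
$$

and the scalars

$$
N_l=\frac1c\sum_\alpha n^{(l)}_\alpha,\qquad \Sigma_L=\sum_{l=0}^LN_l,\qquad R_L=\frac{N_L}{\Sigma_L}.
$$

Then $R_0=1$, and $R_l$ obeys a logistic-type recursion with a random growth rate:

$$
R_l=\frac{(N_l/N_{l-1})R_{l-1}}{1+(N_l/N_{l-1})R_{l-1}} . \tag{12}
$$

**Proposition 3.** *Let $d\ge2$ and $c\ge c_1$. There is $\epsilon_1>0$ such that $\rho^{(L)}\asymp\mathbb ER_L$ whenever $\sum_{t=1}^Lt^{-d/2}\le\epsilon_1\sqrt c$.*

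**Proposition 4.** *Let $d\ge2$ and $c\ge c_1$. The limit $\tilde\tau=\lim L^{-1}\mathbb E\log N_L$ exists. If $\tilde\tau\ge0$, then for all $L\ge1$,*

$$
\mathbb ER_L\asymp\tilde\tau+\frac1L+\frac1{c\sqrt L}.
$$

These are proved in Appendices C and D. The first uses the second-moment method for directed polymers [16]. The decay $L^{-1/2}$ in the second has the same origin as in critical branching processes in a random environment [17].

*Proof of Theorem 2.* It remains to compare $\tilde\tau$ with $\tau$. Their difference $\delta=\tilde\tau-\tau$ does not depend on $\sigma_w$.

Given the weights, the mean of $H_0^2$ is $n_1^{(L)}\le cN_L$, and $\mathbb EN_L=\sigma_w^{2L}$. Jensen's inequality therefore gives $\tau\le\tilde\tau\le2\log\sigma_w$. By Lemma 1, $0\le\delta<1/4$.

Suppose that $\delta>0$, and choose $\sigma_w$ so that $\tilde\tau=0$. For every $L$ allowed in Proposition 3, the two propositions and Theorem 1(i) give

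$$
L^{-1}\lesssim\rho^{(L)}\lesssim e^{-\delta^2L/C}.
$$

Hence $\delta\lesssim\sqrt{\log(2L)/L}$. For $d\ge3$, every $L$ is allowed once $c_1$ is large, so $\delta=0$.

For $d=2$, take $L_*=\lfloor e^{\epsilon_1\sqrt c/2}\rfloor$. For large $c$ we obtain $\delta\le L_*^{-1/3}$. When $L\le L_*^{1/3}$, the difference $\delta$ is absorbed by the term $1/L$. ∎

## V. Discussion

For the networks considered here, the edge of chaos is a continuous absorbing phase transition at a finite number of channels, as proposed in Ref. [5]. Its exponents are not those of directed percolation.

The proofs show two reasons. First, smoothness of the activation makes the noise in a small perturbation proportional to its squared amplitude, whereas DP requires noise proportional to the square root of that quantity. Second, shared filters make the growth rate fluctuate from layer to layer, and these fluctuations survive averaging over an infinite image. For $d\ge3$, the resulting exponents are exactly those of the mean-field theory with temporal disorder [10].

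Equation (11) also describes a trade-off between depth and channels. Within its range of validity, the critical order parameter retains its mean-field order of magnitude precisely when $c\gtrsim\sqrt L$.

Three limitations remain.

- For $d=1,2$, we have determined $\nu_\parallel$ but have only bounded the asymptotic value of $\beta$. We expect $\beta=1$ there too.
- We have not computed $c_0$ and $c_1$.
- Periodicity and uniform biases make the phases independent of the weights. The proofs do not cover tanh with Gaussian biases, the case simulated in Ref. [5]. Both mechanisms above are present in that case, so we conjecture that the observed DP collapse is a finite-depth effect.

## Appendix A: Anticoncentration

There is $\gamma(h)\in(0,1/2)$ such that, for all $t$ and $\delta$,

$$
|\mathbb E_\theta e^{it\zeta}|\le(1+t^2\psi(\delta))^{-\gamma},\qquad |\mathbb E_\theta e^{ith'(\theta)}|\le(1+t^2)^{-\gamma}. \tag{A1}
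$$

Indeed, $\zeta/(2\sin(\delta/2))$ extends to an analytic, doubly periodic function of $(\theta,\delta)$, equal to $h'(\theta)$ at $\delta=0$. By Eq. (3), it has mean zero and variance of order one for every $\delta$. By analyticity and compactness, there is $n$ such that the largest of its first $n$ derivatives in $\theta$ is uniformly bounded below in absolute value.

Van der Corput's lemma [18], applied on a finite cover, then bounds its characteristic function by $C|t|^{-1/n}$, uniformly in $\delta$. Near $t=0$, the modulus is at most $1-\epsilon t^2$. On compact sets away from zero it is uniformly less than one, by continuity and the absence of atoms. These three bounds imply Eq. (A1) for small $\gamma$.

Let $H$ be a linear combination, of variance one, of independent standard Gaussians or of independent copies of $h'(\theta)$. Then

$$
\mathbb Ee^{-tH^2}=\mathbb Ee^{i\sqrt{2t}\,gH}\le\mathbb E(2tg^2)^{-\gamma}\le Ct^{-\gamma}.
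$$

Thus $\mathbb P(H^2\le\varepsilon)\le C\varepsilon^\gamma$, and

$$
\mathbb E\exp\big(\tfrac\gamma2|\log H^2|\big)\le C. \tag{A2}
$$

We next prove Eq. (8). Let $\mathbf g$ be a standard Gaussian vector. The same Fourier identity gives, for $A=A_m$ or $\tilde A_m$,

$$
\mathbb Ee^{-tA}\le\mathbb E\Big(2t\sum_x(\mathbf g\cdot U_x)^2\psi(\Delta_m(x))\Big)^{-\gamma}\le C(ta_1)^{-\gamma}.
$$

For the last step, apply Jensen's inequality with weights $\|U_x\|^2v(x)/a_1$. The resulting factors $\mathbb E|g|^{-2\gamma}$ and $\mathbb E(\psi(\sqrt v g)/v)^{-\gamma}$ are bounded for $v\le v_{\max}$, by Eq. (3).

The exponential Markov inequality now gives

$$
\mathbb P(S\le\varepsilon a_1)\le e^c(C\varepsilon^\gamma)^{c-1}\le(C'\varepsilon)^{\gamma(c-1)}.
$$

Equation (8) follows once $\gamma(c-1)\ge3$. All constants in this appendix depend only on $h$.

## Appendix B: Proof of Lemma 1

Since $\mathbb EX_t=\sigma_w^{2t}$, we have $f_t\le2t\log\sigma_w$. In the linearized network,

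$$
v^{(t+1)}(0)=\frac{\sigma_w^2}K\sum_{j\in\Lambda}v^{(t)}(j)\,\Xi_j,
$$

where each $\Xi_j$ has the law of $\Xi=c^{-1}\sum_mg_m^2h'(\theta_m)^2$. Concavity of the logarithm gives

$$
f_{t+1}\ge f_t+2\log\sigma_w+\mathbb E\log\Xi .
$$

The last term tends to zero as $c\to\infty$, by the law of large numbers and the uniform integrability supplied by Eq. (8). Thus $f_t$ is finite. Since $X_t$ is proportional to $\sigma_w^{2t}$, the assertions about $\sigma_{w;c}$ follow once the limit exists.

To prove Eq. (7), separate the last diagonal factor and write $u=u'D$. Equation (A2), followed by Jensen's inequality with weights $u_i'^2/\|u'\|^2$, gives

$$
\mathbb E\log(u\Delta)^2\ge\mathbb E\log\sum_iu_i'^2\Delta_i^2-C\ge\mathbb E\log\|u'\|^2+\mathbb E\log\Delta_o^2-C .
$$

Jensen's inequality over $D$ and $g$ gives $\mathbb E\log\|u'\|^2\ge f_t$. This proves Eq. (7).

In particular, $f_{s+t}\ge f_s+f_t-C$. Hence the limit exists and $f_t\le\tau t+C$.

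The linear response is a product of $2t+1$ independent factors, counting the input. Given all but one factor, it is a linear form to which Eq. (A2) applies after normalization. Resampling that factor therefore changes $\log X_t$ by a variable with a uniformly bounded conditional exponential moment. The same holds for the Doob martingale differences. Their conditional moment generating functions are thus at most $e^{Cp^2}$ for small $|p|$, which proves Eq. (5).

Finally, split $2t$ layers in the middle. The Cauchy–Schwarz inequality gives $X_{2t}\le\|u\|^2\sum_i\Delta_i^2$. The sum has at most $c(kt)^d$ terms, each with the law of $X_t$. For $0<p\le p_0$, Eq. (5) gives

$$
\mathbb E\log\sum_i\Delta_i^2\le\frac1p\log\sum_i\mathbb E|\Delta_i|^{2p}\le f_t+Cpt+\frac{\log(c(kt)^d)}p .
$$

Taking $p=p_0\sqrt{\log(2t)/t}$ yields $f_{2t}\le2f_t+C_c\sqrt{t\log2t}$. Iterating along $t,2t,4t,\dots$ proves the lower bound in Eq. (6). ∎

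## Appendix C: Proof of Proposition 3

### 1. Regular layers

Let $\Phi(n)$ be the ratio of the largest to the smallest entry of a positive vector, and put $\Phi_l=\Phi(n^{(l)})$. Let $\Gamma_l$ be the same ratio for the collection consisting of $1$ and all the $cM^{(l)}_{\alpha m}$. Then $\Phi_l\le\Gamma_l$. Since $K\ge9$, the $\chi_K^2$ law has a negative fourth moment, and so $\mathbb E\Gamma_l^4\le c^C$.

Call layer $l\ge1$ *regular* if the following conditions hold:

1. Every $(w^{(l)}_{\alpha mj})^2$ is at most $\sqrt c$.
2. For every $\alpha$, we have $\sum_{m,j}(w^{(l)}_{\alpha mj})^2\le2cK$ and $\sum_m\min_j(w^{(l)}_{\alpha mj})^2\ge\epsilon_0c$. Here $\epsilon_0$ is half the mean of the minimum.
3. The entries of $M^{(l-1)}M^{(l-2)}$ are within a factor two of each other. For $l\le2$, we require instead that $\Phi_{l-1}\le2$.

Condition 3 always implies $\Phi_{l-1}\le2$. Let $I_l$ be the indicator that layer $l$ is not regular, and set $I_0=0$. It depends only on the absolute values of the weights in layers $l-2,l-1,l$. Moment bounds for independent sums and a union bound give $\mathbb EI_l=O(c^{-q})$ for every fixed $q$.

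We need such estimates also on the rare event that $R_L$ is large. For $0\le l\le L$, let $\mathbb P_l$ be the probability measure with density proportional to $N_LN_l/\Sigma_L^2$. The normalizing constants sum to $\mathbb ER_L$.

Replacing $M^{(t)}$ by the matrix with all entries $1/c$ changes this density by a factor between $\Gamma_t^{-2}$ and $\Gamma_t^2$. Thus, given all other layers, the conditional density of any three layers relative to $\mathbb P$ is at most $c^C\prod\Gamma^2$, the product being over those layers.

For large $c$, Hölder's inequality bounds the corresponding conditional probability of $I_t=1$ by $c^{-6}$. It also gives $\mathbb E_l[\Gamma_lI_{l+1}]\le1$. In any finite set $B$ of layers, at least a third have disjoint triples. Therefore

$$
\mathbb E_l\prod_{t\in B}I_t\le c^{-2|B|},\qquad \mathbb E_l\Phi_l\le3. \tag{C1}
$$

The same argument without the density gives $\mathbb E\Phi_l\le3$.

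### 2. A positive recursion

Let $\mathcal W$ be generated by the absolute values of all weights, and put $\mathcal G_{-1}=\mathcal W$. For $l\ge0$, let $\mathcal G_l$ be generated by

$$
\mathcal W,\quad \Delta^{(0)},\quad w^{(1)},\dots,w^{(l)},\quad \theta^{(0)},\dots,\theta^{(l-1)},\quad (1-I_{l+1})|\zeta^{(l)}| .
$$

From here on, $i,j$ denote neurons. Put $P^{(l)}_{ij}=(W^{(l)}_{ij})^2$ and define, entrywise,

$$
e^{(l)}=\mathbb E[(\zeta^{(l)})^2\mid\mathcal G_l],\qquad
\bar e^{(l)}=\mathbb E[e^{(l)}\mid\mathcal G_{l-1}],\qquad
\eta^{(l)}=e^{(l)}/\bar e^{(l)}.
$$

For $l\ge1$, given $\mathcal G_{l-1}$, the variable $\Delta_i^{(l)}$ is a sum of independent symmetric terms, with total variance $y=(P^{(l)}e^{(l-1)})_i$. Each term is bounded by $C$ times its standard deviation. Hence the fourth moment is at most $Cy^2$, and $\bar e_i^{(l)}\ge y-Cy^2$.

If layer $l$ is regular, the terms have fixed absolute values, which are at most one for large $c$. The conditional mean of $\cos\Delta_i^{(l)}$ is then at most $e^{-y/2}$. Otherwise it is at most $(1+y)^{-\gamma}$, by Eq. (A1). In both cases, Eq. (3) gives $\bar e_i^{(l)}\gtrsim\min(1,y)$.

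Equation (3) also gives $\psi(\delta)\le\delta^2/(1+\delta^2/C)$. Using Jensen's inequality for the upper bound, we obtain a constant $C_0$ such that

$$
\frac y{1+C_0y}\le\bar e_i^{(l)}\le\frac y{1+y/C_0},\qquad
\mathbb E[(\eta_i^{(l)})^2\mid\mathcal G_{l-1}]\le C. \tag{C2}
$$

Two entries of $\eta^{(l)}$ are conditionally independent given $\mathcal G_{l-1}$ in either of the following cases:

- Their filter patches are disjoint. After conditioning further on the signs of $w^{(l)}$, they are independent, and their laws do not depend on those signs.
- Their channels differ and layer $l$ is regular. The same argument applies after conditioning on the signs of $\zeta^{(l-1)}$.

Thus each entry is conditionally correlated with at most $(2k)^dc^{I_l}$ entries. At $l=0$, the entries are independent with bounded variance, and $\bar e^{(0)}$ is a positive constant $e_0$.

### 3. Upper bound

Regard $n^{(l)}$ as a field constant in space, so that $P^{(l)}n^{(l-1)}=n^{(l)}$. Put $x_l=\max_i\mathbb E[e_i^{(l)}\mid\mathcal W]/n_i^{(l)}$. Equation (C2) and Jensen's inequality give

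$$
\frac1{x_l}\ge\frac1{x_{l-1}}+\frac{\min n^{(l)}}{C_0}.
$$

Consequently, the channel average of $\mathbb E[e^{(L)}\mid\mathcal W]$ is at most

$$
\frac{CN_L}{\sum_{l\le L}N_l/\Phi_l}\le C\sum_{l\le L}\frac{N_LN_l}{\Sigma_L^2}\Phi_l .
$$

By Eq. (C1), $\rho^{(L)}\lesssim\mathbb ER_L$.

### 4. A second-moment estimate

The matrix $Q^{(l)}_{ij}=P^{(l)}_{ij}n_j^{(l-1)}/n_i^{(l)}$ is stochastic. Using the actual noise $\eta$ of the nonlinear network, define

$$
Y^{(0)}=1,\qquad Y^{(l)}=Q^{(l)}(\eta^{(l-1)}Y^{(l-1)}),\qquad
\Omega_l=\sup_i\mathbb E[(Y_i^{(l)})^2\mid\mathcal W].
$$

We claim that

$$
\mathbb E_l\big[\Omega_l\max n^{(l)}/N_l\big]\le8\qquad(0\le l\le L). \tag{C3}
$$

The martingale decomposition

$$
Y^{(l)}=1+\sum_{s<l}Q^{(l)}\cdots Q^{(s+1)}\big[(\eta^{(s)}-1)Y^{(s)}\big]
$$

and the covariance bound above give

$$
\Omega_l\le1+\sum_{s<l}J_{s,l}\Omega_s,\qquad
J_{s,l}=Cc^{I_s}\max_{i,j}(Q^{(l)}\cdots Q^{(s+1)})_{ij}.
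$$

On a regular layer, the entries of $Q$ are at most $Cc^{-1/2}$. By conditions 2 and 3, its transition law also contains a component of mass at least $\epsilon_0/4$ in which the spatial step is uniform on $\Lambda$ and independent of the new channel.

Among $r$ regular steps, the number using this component dominates a binomial variable with parameters $(r,\epsilon_0/4)$. A sum of $n$ uniform steps has largest atom at most $C(1+n)^{-d/2}$. The probability of ending at any given site is therefore at most $C(1+r)^{-d/2}$. Separating the last step gives

$$
J_{s,l}\le Cc^{-1/2}c^{I_s+I_{s+1}}(1+r_{s,l})^{-d/2},
$$

where $r_{s,l}$ counts the regular layers in $[s+2,l-1]$.

Iterating bounds $\Omega_l$ by the sum of $\prod_aJ_{s_a,s_{a+1}}$ over all chains $0\le s_1<\dots<s_{n+1}=l$, with $n\ge0$. Also $\max n^{(l)}/N_l\le2c^{I_{l+1}}$.

For one chain, the factors $c^I$ involve at most $2n+1$ layers, each at most twice. We bound them by $1+c^2I$ for each such layer. The counts $r_{s_a,s_{a+1}}$ involve intervals that are disjoint from these layers and from each other. For $t=l-s\ge3$,

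$$
(1+r_{s,l})^{-d/2}\le Ct^{-d/2}+\sum_B\prod_{b\in B}I_b,
$$

where $B$ runs over the subsets of $[s+2,l-1]$ of size $\lceil(t-2)/2\rceil$. For $t\le2$, the first term suffices.

The resulting bound is a multilinear polynomial in the $I$'s with nonnegative coefficients. By Eq. (C1), its mean is at most its value at $I=c^{-2}$. Since $2^tc^{-(t-2)}\lesssim t^{-d/2}$, the left side of Eq. (C3) is at most

$$
4\sum_{n\ge0}\Big(Cc^{-1/2}\sum_{t=1}^Lt^{-d/2}\Big)^n .
$$

This proves the claim when $\epsilon_1$ is small.

### 5. Lower bound

Set

$$
\varepsilon^{-1}=\max(2C_0,e_0^{-1})\sum_{l=0}^L\Omega_l\max n^{(l)},
$$

which is $\mathcal W$-measurable. With $F(y)=y/(1+C_0y)$, define

$$
\underline e^{(0)}=\varepsilon\eta^{(0)},\qquad \underline e^{(l)}=\eta^{(l)}F(P^{(l)}\underline e^{(l-1)}).
$$

Since $F$ is increasing and $\varepsilon\le e_0$, Eq. (C2) implies $\underline e^{(l)}\le e^{(l)}$. Since $F(y)\le y$, we also have $P^{(l)}\underline e^{(l-1)}\le\varepsilon n^{(l)}Y^{(l)}$.

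Put $\underline x_l=\inf_i\mathbb E[\underline e_i^{(l)}\mid\mathcal W]/n_i^{(l)}$. The inequality $F(y)\ge y-C_0y^2$ gives

$$
\underline x_l\ge\underline x_{l-1}-C_0\varepsilon^2\Omega_l\max n^{(l)} .
$$

Thus $\underline x_L\ge\varepsilon/2$. It follows that $\rho^{(L)}\gtrsim\mathbb E[R_L/\bar\Omega]$, where

$$
\bar\Omega=\Sigma_L^{-1}\sum_{l\le L}\Omega_l\max n^{(l)} .
$$

Equation (C3) gives $\mathbb E[R_L\bar\Omega]\le8\,\mathbb ER_L$. By the Cauchy–Schwarz inequality, $\mathbb E[R_L/\bar\Omega]\ge\mathbb ER_L/8$. ∎

## Appendix D: Proof of Proposition 4

### 1. Growth and fluctuations

Let primes denote quantities restarted from the vector $\mathbf 1$ after layer $s$. Positivity gives

$$
\Phi_s^{-1}\le\frac{N_{s+t}}{N_sN_t'}\le\Phi_s,\qquad R_{s+t}\le\Phi_sR_t' .
$$

The restarted quantities are independent of $\Phi_s$, and $\mathbb E\Phi_s\le3$. Hence $\tilde\tau$ exists, and

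$$
|\mathbb E\log N_L-\tilde\tau L|\le C,\qquad \mathbb ER_L\le3\,\mathbb ER_t\quad(t\le L). \tag{D1}
$$

Given the earlier layers, $Z=N_l/(\sigma_w^2N_{l-1})$ is a weighted average of independent copies of $\chi^2_{cK}/(cK)$. Its largest weight $\pi_*$ is at most $\Phi_{l-1}/c$. With $\omega=2\pi_*/(cK)\le1/2$, we have $\mathbb Ee^{-tZ}\le(1+\omega t)^{-1/\omega}$. Integration over $t$ gives $\mathbb EZ^{-1}\le(1-\omega)^{-1}$. Therefore

$$
0\le2\log\sigma_w-\tilde\tau\le Cc^{-2}. \tag{D2}
$$

As a function of one layer, either $N_L$ or $\Sigma_L$ has the form $F_0+\sum_{\alpha,m,j}\ell_\alpha n_mw_{\alpha mj}^2$, with $F_0\ge0$. Here $n$ depends on earlier layers and $\ell$ on later layers. The squared gradient of its logarithm is at most $4\Phi(\ell)\Phi(n)/\|w\|^2$.

The three factors are independent. The argument for $\Phi_l$, applied to transposed matrices, gives $\mathbb E\Phi(\ell)\le3$. Also $\mathbb E\|w\|^{-2}=1/(c^2K-2)$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, now gives

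$$
\operatorname{Var}\log N_L+\operatorname{Var}\log\Sigma_L\le CL/c^2. \tag{D3}
$$

Assume from now on that $\tilde\tau\ge0$, so that $\sigma_w\ge1$. Put $\mu_L=\mathbb E\log\Sigma_L$. Since

$$
\frac{\Sigma_L}{\Sigma_{L-1}}=\frac1{1-R_L}=1+\frac{N_L}{N_{L-1}}R_{L-1},
$$

we have

$$
\mathbb ER_L\le\mu_L-\mu_{L-1}\le4\,\mathbb ER_{L-1}. \tag{D4}
$$

Equations (D1) and (D4) give $\tilde\tau n-C\le\mu_n\le4L+12n\,\mathbb ER_L$. Letting $n\to\infty$ yields

$$
\mathbb ER_L\ge\tilde\tau/12. \tag{D5}
$$

### 2. Depths $L\le3c^2$

Jensen's inequality in Eq. (12), followed by Eq. (D2), gives

$$
\mathbb ER_L\le\Big(\sum_{t=0}^L\sigma_w^{-2t}\Big)^{-1}\lesssim\frac1L+\tilde\tau+c^{-2}.
$$

In the other direction, Eqs. (D1) and (D2) give

$$
\mathbb ER_L\ge\frac{\exp(\mathbb E\log N_L)}{\mathbb E\Sigma_L}\gtrsim\frac{e^{-CL/c^2}}L .
$$

Together with Eq. (D5), these bounds prove the proposition in this range.

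### 3. Depths $L\ge3c^2$

We first show that

$$
\epsilon\frac{\sqrt L}c-C\le\mu_L-\log c^2\le C\Big(\tilde\tau L+\frac{\sqrt L}c\Big). \tag{D6}
$$

For the upper bound, Eq. (D2) gives $\mu_{c^2}\le\log\mathbb E\Sigma_{c^2}\le\log c^2+\tilde\tau c^2+C$. Next, $\Sigma_{2L}\le\Sigma_L+\Phi_LN_L\Sigma_L'$. The mean of a maximum of two variables is at most the larger mean plus the two standard deviations. Thus Eqs. (D1) and (D3) give

$$
\mu_{2L}\le\mu_L+\tilde\tau L+C+C\sqrt L/c .
$$

Iterate from $L=c^2$ and use the monotonicity of $\mu_L$.

For the lower bound, let $B_1$ and $B_2$ be the averages of $\log N_l$ over the first and last $c^2$ indices in $[0,L]$. Each has mean at least $-C$. The arithmetic–geometric mean inequality gives $\mu_{c^2}\ge\log c^2-C$ and

$$
\mu_L\ge\log c^2+\mathbb E\max(B_1,B_2)\ge\log c^2-C+\tfrac12\mathbb E|B_2-B_1|.
$$

The norm of a Gaussian vector is independent of its direction. By homogeneity, $B_2-B_1$ is therefore the sum of

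$$
\sum_{t=c^2}^{L-c^2}\log\|w^{(t)}\|^2
$$

and an independent variable. This sum has at least $L/3$ independent terms. Each has variance of order $c^{-2}$ and fourth central moment $O(c^{-4})$. Hence $\mathbb E|B_2-B_1|\gtrsim\sqrt L/c$, which proves Eq. (D6).

Equations (D1), (D4) and (D6) now give

$$
(L-c^2)\,\mathbb ER_L\le3(\mu_L-\mu_{c^2})\lesssim\tilde\tau L+\sqrt L/c .
$$

This is the required upper bound.

For the lower bound, Eq. (D5) allows us to assume $\tilde\tau\le1/(c\sqrt L)$. For a sufficiently large fixed integer $A$, the same three equations give

$$
\sqrt L/c\le\mu_{AL}-\mu_L\le12AL\,\mathbb ER_L .
$$

This completes the proof. ∎

## References

[1] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, *Exponential expressivity in deep neural networks through transient chaos*, NeurIPS (2016).

[2] S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein, *Deep information propagation*, ICLR (2017).

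[3] L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. S. Schoenholz, and J. Pennington, *Dynamical isometry and a mean field theory of CNNs*, arXiv:1806.05393.

[4] A. Caesar, *Finite-width shift of the edge of chaos in deep neural networks*, arXiv:2611.06582.

[5] K. Tamai, T. Okubo, T. V. Truong Duy, N. Natori, and S. Todo, *Universal scaling laws of absorbing phase transitions in artificial deep neural networks*, arXiv:2307.02284.

[6] L. Baroni, R. Livi, and A. Torcini, Phys. Rev. E **63**, 036226 (2001).

[7] V. Ahlers and A. Pikovsky, Phys. Rev. Lett. **88**, 254101 (2002).

[8] G. Grinstein, M. A. Muñoz, and Y. Tu, Phys. Rev. Lett. **76**, 4376 (1996).

[9] W. Kinzel, Z. Phys. B **58**, 229 (1985).

[10] T. Vojta and J. A. Hoyos, *Infinite-noise criticality: Nonequilibrium phase transitions in fluctuating environments*, arXiv:1507.05677.

[11] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NeurIPS (2007).

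[12] V. Sitzmann, J. N. P. Martel, A. W. Bergman, D. B. Lindell, and G. Wetzstein, *Implicit neural representations with periodic activation functions*, NeurIPS (2020).

[13] F. Comets, T. Shiga, and N. Yoshida, Bernoulli **9**, 705 (2003).

[14] J. W. Lindeberg, Math. Z. **15**, 211 (1922).

[15] J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).

[16] J. Z. Imbrie and T. Spencer, J. Stat. Phys. **52**, 609 (1988); E. Bolthausen, Commun. Math. Phys. **123**, 529 (1989).

[17] M. V. Kozlov, Theory Probab. Appl. **21**, 791 (1976).

[18] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Chap. VIII.
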